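\documentclass[aps,onecolumn,11pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{Correlation-Independent Learning Curves of Soft Committee Machines\\
with Positively Correlated Hidden Units\\
-- Natural Gradient with Splitting and Subspace Search --}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong correlation among the hidden units of a teacher network makes the Fisher information matrix nearly singular and slows gradient learning. Inoue, Park and Okada observed, for two hidden units, that natural gradient descent is hardly affected. We prove that the slowdown can be removed at every fixed width. We assume standard Gaussian inputs in $N$ dimensions, bounded weights, a smooth sigmoid such as erf or tanh, and that the input to each teacher unit has covariance at least $\gamma>0$ with the teacher output. This covers every soft committee machine whose unit-length weight vectors have nonnegative overlaps, however close or linearly dependent they are. Our rule supplements the natural gradient with a splitting matrix and a global search in a subspace of bounded dimension, and it runs in polynomial time. From $\alpha N$ on-line examples with noise variance $\sigma^2$, it reaches expected generalization error $O(\exp(-c\alpha)+\sigma^2/\alpha)$. Without noise, $O(N)$ reusable examples suffice, with high probability, for every accuracy. Also without noise, an on-line version with $O(N)$ memory, plus a polylogarithmic overhead, reaches expected error $\epsilon$ from $O(N\ln(N/\epsilon))$ examples on average. The constants depend only on the width, the weight bound, $\gamma$ and the activation function.
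\end{abstract}

\maketitle

\section{Introduction}

A student network trained by gradient descent (GD) can spend most of its time near states in which several hidden units coincide \cite{SaadSolla,FukumizuAmari}. Inoue, Park and Okada \cite{IPO} asked what happens when the units of the teacher are themselves nearly coincident. For two teacher vectors at an angle $\kappa$, they measured a GD plateau of length about $\kappa^{-3}$. The learning curves of natural gradient descent (NGD) \cite{Amari,RattraySaad} at a low learning rate were almost the same for all $\kappa$. This suggests that correlation is an obstacle only for particular learning rules. We therefore ask whether one rule can have a learning curve that is bounded independently of the correlations, for any number of hidden units and from any initial state.

Two units do not settle this question. A larger teacher can contain clusters within clusters, and can be almost collinear at one scale and almost planar at another. The later theory of NGD at singularities is local and centers on a pair of merging units \cite{Singular}. Global convergence theorems for NGD concern the training error of heavily overparametrized networks \cite{Wide}. The geometry of the teacher also affects whether gradient methods succeed at all \cite{Sandbrink}.

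Guarantees for other algorithms are of two kinds. Zhong et al.\ \cite{Zhong} reach error $\epsilon$ with a number of examples nearly linear in the input dimension $N$ and logarithmic in $1/\epsilon$. They need linearly independent teacher vectors, and their bounds grow polynomially with the condition number. For positive sums of rectified units, Diakonikolas et al.\ \cite{DKKZ} removed the condition number, and recent algorithms are polynomial in the width as well \cite{PositiveReLU}. These guarantees are polynomial in $1/\epsilon$, so they again give a power of $1/\kappa$ for resolving two units at an angle $\kappa$.

In this paper, we obtain linear dependence on $N$, logarithmic dependence on $1/\epsilon$, and independence of the condition number together. To our knowledge this is new for sigmoidal networks. The width $K$ is arbitrary but fixed, the inputs are Gaussian, the weights are bounded, and each teacher unit is positively correlated with the teacher output by a fixed margin. No separation or rank condition is imposed. With $\alpha$ the number of examples divided by $N$, and $\epsilon_g$ the generalization error, we prove the following.
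\begin{enumerate}
\item On-line learning with output noise of variance $\sigma^2$ attains $\E\epsilon_g\le C\{\exp(-c\alpha)+\sigma^2/\alpha\}$ (Theorem~\ref{th:online}). The second term has the minimax order.
\item If noiseless examples may be reused, perfect generalization is reached efficiently above a finite $\alpha_c$ that is the same for all these teachers (Theorem~\ref{th:reuse}).
\item Without noise, and with memory linear in $N$ up to a polylogarithmic overhead, $\alpha=O(\ln N+\ln(1/\epsilon))$ suffices on average (Theorem~\ref{th:light}).
\end{enumerate}

These theorems are about a modified rule, and we make no claim about plain NGD. The rule takes the subspace in which the NGD step lies, adds $K$ directions along which coinciding units can split, and searches globally in the resulting space of dimension at most $3K+1$. It never inverts the Fisher information matrix. We show that one such round reduces the error by a constant factor \emph{at every error level}. The reason is that the residual, divided by its own norm, stays in a compact family of functions even when units merge.

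Several ingredients come from earlier work. Spectral reduction of the dimension followed by a global search is the scheme of \cite{DKKZ}. Matrices that govern the splitting of a unit appear in \cite{FukumizuAmari}, and subspace searches in network training appear in \cite{Vinyals}. The closest results concern Gaussian mixtures without separation. Doss et al.\ \cite{Doss} compared statistical distances with moments, and our Lemma~\ref{le:moment} is an analogue for networks. He and Cheng \cite{HeCheng} attained the optimal rate for mixtures in polynomial time, also by finding a low-dimensional range and fitting inside it. Our term $\sigma^2/\alpha$ is the counterpart of their rate. The exponential convergence, and results 2 and 3, require estimation errors that shrink with the residual, and have no counterpart in density estimation.

\section{Model}

The input is $\xi\sim\mathcal N(0,I)$ in $\mathbb R^N$, $N\ge2$. The teacher has $M\le K$ hidden units and the student $f$ has $K$:
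\begin{equation}
\zeta=f_B(\xi)+\nu,\qquad f_B(\xi)=\sum_{k=1}^M a_k\,g(B_k^T\xi),\qquad f(\xi)=\sum_{i=1}^K v_i\,g(J_i^T\xi).
\end{equation}
The noise $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $\xi$, and $\sigma\ge0$ need not be known. We write $\av{\cdot}$ for the average over one example and $\E$ for the expectation over the learning process. For functions $\|h\|^2=\av{h^2}$, and for matrices $\|\cdot\|$ is the operator norm. The residual and the generalization error are
\begin{equation}
r=f_B-f,\qquad e=\|r\|,\qquad \epsilon_g=\tfrac12e^2 .
\end{equation}
We make three assumptions.
\begin{itemize}
\item[(A1)] The real function $g$ is odd and extends to a bounded holomorphic function on a strip around the real axis. Moreover, $g''(x)<0$ for $x>0$, and $g^{(m)}(0)\ne0$ for every odd $m$.
\item[(A2)] $0<a_k\le L$ and $|B_k|\le L$ for all $k$.
\item[(A3)] $\av{\zeta\,B_k^T\xi}\ge\gamma>0$ for all $k$.
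\end{itemize}
Assumption (A1) holds for $\mathrm{erf}(x/\sqrt2)$, $\tanh x$ and $\arctan x$. It implies that $g'>0$ and that every derivative of $g$ is bounded on the real line. With $T_{kl}=B_k^TB_l$, Gaussian integration by parts turns (A3) into
\begin{equation}
\sum_l a_l\av{g'(B_l^T\xi)}T_{kl}\ge\gamma .
\end{equation}
In the soft committee machine of \cite{IPO}, $g(x)=\mathrm{erf}(x/\sqrt2)$ and $a_k=1$. If $T_{kk}=1$, then (A3) holds with $\gamma=1/\sqrt\pi$ whenever all $T_{kl}\ge0$.

A student is \emph{admissible} if $0\le v_i\le L$ and $|J_i|\le L$. When $M=K$ and all $a_k=1$, one may instead fix $v_i=1$, and the proofs are unchanged. Throughout, $C$ and $c$ are positive constants that depend only on $K,L,\gamma,g$. While the parameters of the rule are being chosen, further dependence is shown by a subscript. The projection onto a subspace $X$ is $P_X$, and $P_X^\perp=I-P_X$.

For unit output weights, the blocks of the inverse Fisher information matrix have the form $\theta_{ij}I+J\Theta_{ij}J^T$, where $J=[J_1,\dots,J_K]$ \cite{YangAmari,IPO}. At every learning rate, the NGD update therefore stays in the span of the $J_i$ and the $K$ blocks of the gradient. Our rule searches a space that contains this span.

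Let $\hE$ be the mean over a block of examples. Before learning starts, we compute $\hat m=\hE[\zeta\xi]$ and fix the unit vector $u=\hat m/|\hat m|$. The rule has a cutoff parameter $R\ge1$ and a block size $b\ge N$. Given a level $\tau$ and a subspace $X$, the truncated residual is
\begin{equation}
\rho_X=\clip_\tau(\zeta-f(\xi))\;\chi(|P_X\xi|/R),
\end{equation}
where $\clip_\tau$ is the projection onto $[-\tau,\tau]$ and $\chi(x)=\min\{1,\max\{0,2-x\}\}$. Put $U=\spn(u,J_1,\dots,J_K)$. The \emph{round} at time $t=0,1,\dots$ has four steps, each of which draws new blocks of $b$ examples.
\begin{enumerate}
\item \emph{Scale.} Set $\tau=R\,\{\hE[(\zeta-f)^2]\}^{1/2}$.
\item \emph{Gradient.} Compute $D_i=\hE[\rho_U\,g'(J_i^T\xi)\,\xi]$ for $i=1,\dots,K$.
\item \emph{Splitting.} Consider
\begin{equation}
\hat H=-\hE\big[\rho_U\,g(u^T\xi)\,P_U^\perp(\xi\xi^T-I)P_U^\perp\big].
\end{equation}
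In a \emph{dense} round, $V$ is spanned by eigenvectors for the $K$ largest eigenvalues of $\hat H$. In a \emph{light} round, $V$ is the column space of $\hat H_\ell\cdots\hat H_1X_0$. Here $X_0$ is a standard Gaussian $N\times K$ matrix, the $\hat H_j$ come from separate blocks, and $\ell=\lceil\log_2N\rceil+\ell_0$.
\item \emph{Search.} Put $W=U+V+\spn(D_1,\dots,D_K)$. Among admissible students $\tilde f$ with weight vectors in $W$, choose $f^+$ that minimizes
\begin{equation}\label{eq:search}
\tfrac12\|\tilde f-f\|^2-\hE[\rho_W(\tilde f-f)]
\end{equation}
to within the tolerance $\omega=8^{-t}/b$.
\end{enumerate}
The objective (\ref{eq:search}) is the usual proximal form of NGD: linearizing $\tilde f$ in its parameters gives the natural gradient step. Step 3 supplies directions that this linearization misses at a singular point. Moving two coinciding units to $J_i\pm x$ changes the output only at second order, by a multiple of $g''(J_i^T\xi)(x^T\xi)^2$. The matrix $\hat H$ correlates the residual with such changes, using $-g(u^T\xi)$ in place of $g''(J_i^T\xi)$.

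We count exact arithmetic operations and evaluations of $g$ and $g'$. Outside the search, a light round needs $O(N)$ memory and $O(N)$ operations per example, since the $\hat H_j$ are only applied to vectors. A dense round needs $O(N^2)$ of each, together with one symmetric eigenproblem, which need only be solved to accuracy $\omega$.

The search has at most $K(3K+2)$ variables. By (A1), the Chebyshev approximation of $g$ of degree $q$ on $[-A,A]$ has error at most $CA\exp(-cq/A)$. For $q$ of order $A^2$, it is bounded by $C(2|x|/A)^q$ outside this interval. Take $q$ to be a small multiple of $A^2$, with $A\ge2RL$. The error is then at most $C\exp(-cA)$, both uniformly on $[-2RL,2RL]$ and in $L^2$ for every centered Gaussian of variance at most $L^2$. Thus, with $A=O(\ln((2+\tau)/\omega))$, the objective is within $\omega/4$ of a polynomial of degree $O(A^2)$, whose coefficients can be accumulated on-line. In a bounded number of variables, such a polynomial can be minimized over a product of balls, to accuracy $\omega/2$, in time polynomial in the degree and the number of digits required \cite{Renegar}. The search therefore adds an overhead, in memory and in time per example, that is polynomial in $t+\ln b+\ln(1+\tau)$. The degree of this polynomial depends on $K$.

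\section{Theory}

In this section $f$ is any admissible student, and we suppose that
\begin{equation}\label{eq:u}
u^TB_k\ge c\qquad(k=1,\dots,M).
\end{equation}
By (A3), this holds whenever $|\hat m-\av{\zeta\xi}|\le\gamma/(2L)$, because then $\hat m^TB_k\ge\gamma/2$ and $|\hat m|\le C$. Assumption (A3) is used for nothing else.

\subsection{Weight vectors and generalization error}

The first lemma allows arbitrary coefficients and arbitrarily close weight vectors.

\begin{lemma}\label{le:moment}
Let $G$ be $g$ or $g'$. Let $X$ be a subspace of dimension at most $4K+1$, and let $\Omega=\{w\in X:|w|\le L\}$. Let $h(\xi)=\sum_jc_jG(w_j^T\xi)$ have at most $2K$ terms, with $c_j\in\mathbb R$ and $w_j\in\Omega$. Then every smooth function $F$ on $\Omega$ with the same parity as $G$ satisfies
\begin{equation}\label{eq:test}
\Big|\sum_jc_jF(w_j)\Big|\le C\,\|F\|_{C^{4K}(\Omega)}\,\|h\|.
\end{equation}
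In particular,
\begin{equation}\label{eq:growth}
|h(\xi)|+|\nabla h(\xi)|\le C\|h\|(1+|P_X\xi|)^{4K},\qquad \av{h^4}\le C\|h\|^4 .
\end{equation}
\end{lemma}

\begin{proof}
We use Kergin interpolation \cite{Kergin}. For any points $z_0,\dots,z_m\in\Omega$, distinct or not, the polynomial
\[
p(w)=\sum_{j=0}^m\int_{\Sigma_j}D^jF(t_0z_0+\dots+t_jz_j)[w-z_0,\dots,w-z_{j-1}]\,dt
\]
agrees with $F$ at all the $z_l$. Here $\Sigma_j$ is the standard $j$-simplex, with uniform measure of mass $1/j!$. The formula shows that the coefficients of $p$, in orthonormal coordinates on $X$, are at most $C\|F\|_{C^m}$ for bounded $m$.

Interpolate at the points $\pm w_j$, so that $\deg p<4K$, and keep only the part of $p$ that has the parity of $G$. This part still agrees with $F$ at the $w_j$. Hence
\begin{equation}\label{eq:mu}
\Big|\sum_jc_jF(w_j)\Big|\le C\|F\|_{C^{4K}}\,\mu,\qquad \mu=\max_\beta\Big|\sum_jc_jw_j^\beta\Big|,
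\end{equation}
where the maximum is over monomials $w^\beta$ of degree less than $4K$ with the parity of $G$.

It remains to show $\mu\le C\|h\|$. Regard $h$ as a function on the unit ball of $X$. Applying (\ref{eq:mu}) to $F(w)=\partial_\xi^\beta G(w^T\xi)$ gives $\|h\|_{C^{4K}}\le C\mu$. On the other hand, $\partial^\beta h(0)=G^{(|\beta|)}(0)\sum_jc_jw_j^\beta$, so (A1) gives $\mu\le C\|h\|_{C^{4K-1}}$. The embedding $C^{4K}\subset C^{4K-1}$ is compact, so for every $\delta>0$ we have Ehrling's inequality
\[
\|h\|_{C^{4K-1}}\le\delta\|h\|_{C^{4K}}+C_\delta\|h\|_{L^2(\text{unit ball})}.
\]
The last norm is at most $C\|h\|$. Thus $\mu\le C\delta\mu+C_\delta\|h\|$, and a small $\delta$ proves (\ref{eq:test}).

For the pointwise bound, take $F(w)=G(w^T\xi)$ and $F(w)=(w^Tx)G'(w^T\xi)$ with $|x|=1$. Integrating it gives the fourth moment.
\end{proof}

Let $\mathcal G=\spn\{g'(J_i^T\xi):i\le K\}$, and let $d(w)$ be the $L^2$ distance from $g'(w^T\xi)$ to $\mathcal G$. The next lemma says that a student with a small error has nearly all the gradient features of the teacher. It requires no matching between their units. Testing against a nonnegative function that vanishes on the atoms is a familiar device in the method of moments \cite{WuYang}.

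\begin{lemma}\label{le:feature}
For every teacher unit $k$,
\begin{equation}\label{eq:feature}
a_k\,d(B_k)^2\le Ce,\qquad a_k\min_{i,\pm}|B_k\pm J_i|^{2K}\le Ce .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be spanned by $U$ and the $B_k$. The function $d(w)^2$ is the squared norm of a fixed orthogonal projection of $g'(w^T\xi)$. It is therefore even and smooth, with derivatives on $\Omega$ bounded independently of the student. It vanishes at every $J_i$. Apply (\ref{eq:test}) to $h=r$ and the odd function $F(w)=(u^Tw)d(w)^2$. This gives $\sum_ka_k(u^TB_k)d(B_k)^2\le Ce$, and (\ref{eq:u}) yields the first bound.

For the second, use $F(w)=(u^Tw)\prod_i|w-J_i|^2|w+J_i|^2$ and $\max_\pm|B_k\pm J_i|\ge|B_k|\ge c$.
\end{proof}

\subsection{Error after one round}

The ideal splitting matrix is $H=-\av{r\,g(u^T\xi)P_U^\perp(\xi\xi^T-I)P_U^\perp}$. The Cauchy--Schwarz inequality gives $\|H\|\le Ce$. Since $f$ and $g(u^T\xi)$ depend only on $P_U\xi$, integrating by parts twice gives
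\begin{equation}\label{eq:H}
H=\sum_ka_kc_k\,P_U^\perp B_kB_k^TP_U^\perp,\qquad c_k=-\av{g''(B_k^T\xi)\,g(u^T\xi)}.
\end{equation}
Given $B_k^T\xi=y$, the variable $u^T\xi$ is Gaussian with a mean of the same sign as $y$. So the conditional mean of $g(u^T\xi)$ has the sign of $y$, as does $-g''(y)$, and hence $c_k>0$. Moreover, $c_k$ is a continuous function of $(u^TB_k,|B_k|)$, which lies in a compact set by (\ref{eq:u}). Thus $c\le c_k\le C$, and $H$ is positive semidefinite of rank at most $K$.

For a subspace $X\supset U$, define
\[
\mathcal T_X=\Big\{\sum_ig'(J_i^T\xi)\,x_i^T\xi\;:\;x_1,\dots,x_K\perp X\Big\}.
\]
Let $\mathcal F_W$ consist of the real combinations of at most $2K$ units $g(w^T\xi)$ with $w\in W$ and $|w|\le L$. The errors made in steps 2, 3 and 4 are
\begin{align}
\Delta_1&=\sup\big\{|\hE[\rho_U\varphi]-\av{r\varphi}|:\varphi\in\mathcal T_U,\ \|\varphi\|\le1\big\},\nonumber\\
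\Delta_2&=\|P_{U+V}^\perp HP_{U+V}^\perp\|,\\
\Delta_3&=\sup\big\{|\hE[\rho_W\varphi]-\av{r\varphi}|:\varphi\in\mathcal F_W,\ \|\varphi\|\le1\big\}.\nonumber
\end{align}
We always have $\Delta_2\le Ce$. In a dense round, Weyl's inequality shows that $x^T\hat Hx\le\|\hat H-H\|$ for unit vectors $x\perp V$. Hence
\begin{equation}\label{eq:weyl}
\Delta_2\le2\|\hat H-H\|.
\end{equation}

\begin{lemma}\label{le:round}
For any examples, any $\tau$, and any subspace $V$, the new error $e_+=\|f_B-f^+\|$ satisfies
\begin{equation}\label{eq:round}
e_+^2\le C\big(\Delta_1^2+e\Delta_2+\Delta_3^2+\omega\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $X=U+V$ and $\beta_k=P_X^\perp B_k$. By (\ref{eq:H}),
\begin{equation}\label{eq:beta}
a_k|\beta_k|^2\le C\Delta_2 .
\end{equation}
Let $h_k$ be the projection of $g'(B_k^T\xi)$ onto $\mathcal G$, and set
\[
f_X=\sum_ka_kg(B_k^TP_X\xi),\qquad \varphi_*=\sum_ka_kh_k\,\beta_k^T\xi\in\mathcal T_X .
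\]
By Taylor's theorem, $g(B_k^T\xi)$ differs from $g(B_k^TP_X\xi)+g'(B_k^TP_X\xi)\beta_k^T\xi$ by at most $C(\beta_k^T\xi)^2$. The function $g'(B_k^TP_X\xi)-h_k$ is independent of $\beta_k^T\xi$, and its norm is at most $d(B_k)+C|\beta_k|$. Using (\ref{eq:feature}), (\ref{eq:beta}) and $\Delta_2\le Ce$, we obtain
\begin{equation}\label{eq:taylor}
\|f_B-f_X-\varphi_*\|\le\sum_ka_k\big\{d(B_k)|\beta_k|+C|\beta_k|^2\big\}\le C\sqrt{e\Delta_2}.
\end{equation}

We next show that the natural gradient estimates $\varphi_*$. Let $A_{ij}=\av{g'(J_i^T\xi)g'(J_j^T\xi)}$, and let $\theta$ be the pseudoinverse of this matrix. The inner product on $\mathcal T_U$ is $\sum_{ij}A_{ij}x_i^Tx_j'$. Define $\hat\varphi\in\mathcal T_U$ by the vectors $x_i=\sum_j\theta_{ij}P_U^\perp D_j$. If $z$ is a null vector of $(A_{ij})$, then $\sum_iz_ig'(J_i^T\xi)$ vanishes identically, and so $\sum_iz_iD_i=0$. Consequently, also at singular points,
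\[
\av{\hat\varphi\,\varphi}=\hE[\rho_U\varphi]\qquad(\varphi\in\mathcal T_U).
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal T_X$. The last identity gives $\|\Pi\hat\varphi-\Pi r\|\le\Delta_1$. Functions of $P_X\xi$, including $f$ and $f_X$, are orthogonal to $\mathcal T_X$, so $\Pi r-\varphi_*=\Pi(f_B-f_X-\varphi_*)$. With (\ref{eq:taylor}), this gives
\[
\|f_B-f_X-\Pi\hat\varphi\|\le\Delta_1+C\sqrt{e\Delta_2}.
\]

On $\mathcal T_U$, the projection $\Pi$ replaces each $x_i$ by $P_X^\perp x_i$. For $\hat\varphi$ these vectors lie in $W$. Thus $f_X+\Pi\hat\varphi$ is a function of $P_W\xi$, and the conditional mean of $f_B$ given $P_W\xi$ is at least as close to $f_B$. Compare this conditional mean with the admissible student $f_W=\sum_ka_kg(B_k^TP_W\xi)$. The first-order Taylor terms average to zero, so the two differ by at most $C\sum_ka_k|P_W^\perp B_k|^2\le C\Delta_2$. Therefore
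\begin{equation}\label{eq:witness}
\|f_B-f_W\|\le\Delta_1+C\sqrt{e\Delta_2}.
\end{equation}

Finally, put $Z(\varphi)=\hE[\rho_W\varphi]-\av{r\varphi}$. The objective (\ref{eq:search}) equals $\frac12\|\tilde f-f_B\|^2-\frac12e^2-Z(\tilde f-f)$. Comparing $f^+$ with $f_W$, and noting that $f^+-f_W\in\mathcal F_W$, we get
\[
e_+^2\le\|f_B-f_W\|^2+2\Delta_3\big(e_++\|f_B-f_W\|\big)+2\omega .
\]
Together with (\ref{eq:witness}), this proves (\ref{eq:round}).
\end{proof}

\subsection{Fluctuations}

We use a standard consequence of Bernstein's inequality and a $1/4$-net of the sphere \cite{Vershynin}. Let $y$ be a function of one example with $|y|\le1$, and let $x\ge1$. With probability at least $1-\exp(-xN)$,
\begin{equation}\label{eq:conc}
\big|\hE[y\xi]-\av{y\xi}\big|+\big\|\hE[y(\xi\xi^T-I)]-\av{y(\xi\xi^T-I)}\big\|\le C\Big(\sqrt{\frac{xN}b}+\frac{xN}b\Big).
\end{equation}
Since $b\ge N$, the left side has second moment at most $CN/b$.

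\emph{Scale and bias.} Put $s^2=e^2+\sigma^2$. By (\ref{eq:growth}), $\av{(r+\nu)^4}\le Cs^4$. Chebyshev's inequality gives
\begin{equation}\label{eq:scale}
\Pr\big\{\tfrac12s^2\le\hE[(\zeta-f)^2]\le2s^2\big\}\ge1-C/b,\qquad \E\tau^2=R^2s^2 .
\end{equation}
Fix $\tau$ and a subspace $X$ with $\dim X\le3K+1$, and let $\bar\rho_X(\xi)$ be the average of $\rho_X$ over $\nu$. We claim that $|\bar\rho_X|\le|r|$ and
\begin{equation}\label{eq:bias}
\|\bar\rho_X-r\|\le\Delta_0,\qquad
\Delta_0=\begin{cases}Ce/\sqrt R&\text{if }\tau\ge Rs/2,\\ e&\text{otherwise.}\end{cases}
\end{equation}
Indeed, the average of $\clip_\tau(x+\nu)$ over $\nu$ is odd in $x$ and has derivative $\Pr\{|x+\nu|<\tau\}$. So $\bar\rho_X$ lies between $0$ and $r$. Suppose $\tau\ge Rs/2$. Where $|r|\le\tau/2$ and $|P_X\xi|\le R$, we have $|\bar\rho_X-r|\le16|r|/R^2$. The remaining inputs have probability at most $C/R^2$. By H\"older's inequality and (\ref{eq:growth}), they contribute at most $Ce/\sqrt R$.

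\emph{Gradient.} Let $(h_j)$ be an orthonormal basis of $\mathcal G$. Then $\Delta_1\le\Delta_0+Y_1$, where $Y_1^2=\sum_j|\hE[\rho_Uh_j\xi]-\av{\rho_Uh_j\xi}|^2$. By (\ref{eq:growth}) with $G=g'$, we have $|\rho_Uh_j|\le C_R\tau$. Given $\tau$, (\ref{eq:conc}) yields
\begin{equation}\label{eq:Y1}
\E Y_1^2\le C_R\tau^2N/b,\qquad \Pr\{Y_1^2>C_R\tau^2N/b\}\le K\exp(-N).
\end{equation}

\emph{Search.} Given $\tau$ and $W$, consider the odd function $F(w)=\hE[\rho_Wg(w^T\xi)]-\av{\rho_Wg(w^T\xi)}$ on the ball of radius $L$ in $W$. Lemma~\ref{le:moment} gives $\Delta_3\le\Delta_0+Y_3$ with $Y_3=C\|F\|_{C^{4K}}$. At each point, every derivative of $F$ of order at most $4K+\dim W$ has second moment at most $C\tau^2/b$. The Sobolev embedding then gives
\begin{equation}\label{eq:Y3}
\E Y_3^2\le C\tau^2/b .
\end{equation}

\emph{Splitting.} We show that for each $\delta\in(0,1)$ there is an $\ell_0$ such that, in both kinds of round and given $\tau$,
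\begin{equation}\label{eq:D2}
\E\Delta_2\le C\Delta_0+C\delta e+C_\delta\,\tau\sqrt{N/b}.
\end{equation}
Let $\bar H$ be the mean of $\hat H$. Then $\|\bar H-H\|\le C\Delta_0$ and $\|\bar H\|\le Ce$. For a dense round, (\ref{eq:D2}) follows from (\ref{eq:weyl}) and (\ref{eq:conc}).

For a light round we adapt the analysis of the noisy power method \cite{HardtPrice}. The matrix $\bar H$ vanishes on $U$ and on all vectors orthogonal to $U$ and the $B_k$, so its rank is at most $K$. We may assume $\tau>0$. For a large constant $\Gamma$, the pigeonhole principle gives a number $\lambda$ between $\Gamma\tau\sqrt{N/b}$ and $8^K\Gamma\tau\sqrt{N/b}$ such that no eigenvalue of $\bar H$ has modulus in $(\lambda/8,\lambda]$. Let the $p\le K$ columns of $O$ be orthonormal eigenvectors for the eigenvalues of modulus above $\lambda$. If $p=0$, (\ref{eq:D2}) is immediate.

Otherwise, take the first $p$ columns of $\hat H_j\cdots\hat H_1X_0$ and change their basis to obtain $Z_j$ with $O^TZ_j=I$. Put $z_j=\|Z_j-O\|$ and $E_j=\hat H_j-\bar H$. With probability at least $1-\delta$, we have $z_0\le C_\delta\sqrt N$. Choose $\ell_0$ so that this implies $2^{-\ell}z_0\le\delta/2$. Suppose that
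\begin{equation}\label{eq:power}
\|E_{j+1}\|\le\delta\lambda/8,\qquad\|O^TE_{j+1}Z_j\|\le\lambda/2 .
\end{equation}
Then $O^T\hat H_{j+1}Z_j$ has an inverse of norm at most $2/\lambda$. So $Z_{j+1}$ is defined, and
\[
z_{j+1}\le\frac2\lambda\Big\{\frac\lambda8z_j+\frac{\delta\lambda}8(1+z_j)\Big\}\le\frac{z_j}2+\frac\delta4 .
\]
As long as (\ref{eq:power}) holds, we therefore have $z_j\le2^{-j}z_0+\delta/2$.

By (\ref{eq:conc}), for large $\Gamma$ the first condition in (\ref{eq:power}) holds at all $\ell$ steps with probability at least $1-\delta$. The matrix $E_{j+1}$ is independent of $Z_j$. By Chebyshev's inequality, the second condition fails with conditional probability at most $C\tau^2(1+z_j)^2/(b\lambda^2)$. Summed up to the first failure, these probabilities are at most $C(\ell+z_0^2)/(\Gamma^2N)$, which is below $\delta$ for a large $\Gamma$ depending on $\delta$.

Thus $z_\ell\le\delta$ with probability at least $1-3\delta$. In that case every unit vector $x\perp V$ has $|O^Tx|=|(O-Z_\ell)^Tx|\le\delta$, and so $|x^T\bar Hx|\le Ce\delta^2+\lambda/8$. In the other case we use $\Delta_2\le Ce$. This proves (\ref{eq:D2}).

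\begin{lemma}\label{le:mean}
There is an $\ell_0$ such that, for every sufficiently large $R$, every $\Lambda$ sufficiently large in terms of $R$, and every $b\ge\Lambda N$, a dense or light round satisfies
\begin{equation}\label{eq:mean}
\E e_+^2\le\tfrac1{16}e^2+C_R\,\sigma^2N/b+C\omega .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:scale}) and (\ref{eq:bias}), $\E\Delta_0^2\le C(R^{-1}+b^{-1})e^2$. Substituting (\ref{eq:Y1})--(\ref{eq:D2}) into (\ref{eq:round}) gives
\[
\E e_+^2\le C(R^{-1/2}+b^{-1/2}+\delta)e^2+C_\delta R\,es\sqrt{N/b}+C_Rs^2N/b+C\omega .
\]
The second term is at most $\delta e^2+C_{\delta,R}\,s^2N/b$. Now choose $\delta$ small, then $R$ large, and then $\Lambda$ large.
\end{proof}

\section{Learning Curves}

Given $n=\alpha N$ examples, we use the following schedule. The first third gives $u$. The second third is spent on rounds with block size $b_0=\lceil\Lambda N\rceil$. The last third is spent on rounds with block sizes $b_0,2b_0,4b_0,\dots$, for as long as the examples last. No example is used twice.

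\begin{theorem}\label{th:online}
Assume (A1)--(A3). There are $R,\Lambda,\ell_0,C,c$, depending only on $K,L,\gamma,g$, such that for all $N\ge2$, all $\sigma\ge0$, all $n=\alpha N$ and every admissible initial student, the schedule with dense rounds ends with
\begin{equation}\label{eq:curve}
\E\epsilon_g\le C\Big\{\exp(-c\alpha)+\frac{\sigma^2}\alpha\Big\}.
\end{equation}
With light rounds, the same bound holds with $\alpha$ replaced by $\alpha/\ln N$.
\end{theorem}

\begin{proof}
Every admissible student has $\epsilon_g\le C$, so we may assume that $\alpha$ exceeds a large constant. Write $\hat m=\hE[f_B\xi]+\hE[\nu\xi]$. Apply (\ref{eq:conc}) to the first term, with $x$ a small multiple of $\alpha$, and Markov's inequality to the squared norm of the second. This shows that (\ref{eq:u}) fails with probability at most $\exp(-cn)+C\sigma^2/\alpha$, which is covered by (\ref{eq:curve}).

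Given (\ref{eq:u}), let $e_t$ be the error before round $t$, and let $b(t)$ be the block size of that round. Lemma~\ref{le:mean} gives
\[
\E e_{t+1}^2\le\tfrac14\E e_t^2+C\sigma^2N/b(t)+C8^{-t}.
\]
The last round $t_*$ satisfies $t_*\ge c\alpha$ and $b(t_*)\ge cn$, and we have $b(t_*-j)\ge2^{-j}b(t_*)$. Iteration gives $\E e_{t_*+1}^2\le C4^{-t_*}+C\sigma^2N/b(t_*)$, which proves (\ref{eq:curve}). A light round uses $\ell+3\le C\ln N$ blocks instead of four, and the argument is otherwise the same.
\end{proof}

The order $\sigma^2/\alpha$ cannot be improved. For unit vectors, $\|g(B^T\xi)-g(B'^T\xi)\|$ is comparable to $|B-B'|$. The standard Fano bound for large $N$ therefore gives a minimax error of at least $c\min\{1,\sigma^2/\alpha\}$, already for teachers whose units are all equal.

Lemma~\ref{le:feature} turns small error into specialization. For unit output weights, once $\epsilon_g\le c\kappa^{4K}$, each teacher vector is within $\kappa/10$ of a student vector, up to sign. Without noise, dense rounds reach this level with probability $0.99$ by the time $\alpha=O(1+\ln(1/\kappa))$. This may be compared with the GD plateau of about $\kappa^{-3}$ measured in \cite{IPO}.

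Lemma~\ref{le:round} needs no independence, so the examples can also be reused. Let every mean $\hE$, including the one that defines $u$, now be taken over one set of $b=n$ examples. Use dense rounds, and replace step 1 by
\[
\tau=R\,\bar e_t,\qquad \bar e_t=2^{-t}\cdot2KL\sup|g| .
\]

\begin{theorem}\label{th:reuse}
Assume (A1). There are $R,\alpha_c,C,c$, depending only on $K,L,\gamma,g$, such that for $n\ge\alpha_cN$ the following holds with probability at least $1-\exp(-N)$ over the inputs. For every teacher satisfying (A2) and (A3), and every admissible initial student, $t$ rounds on the noiseless labels give
\[
\epsilon_g\le C\,4^{-t}\qquad\text{for all }t\ge0,
\]
in time polynomial in $n$ and $t$. If the labels carry arbitrary errors $\nu$ with $\hE[\nu^2]\le\sigma^2$, the same bound holds for all $t$ with $\sigma\le c\,2^{-t}$.
\end{theorem}

\begin{proof}
We first show that all low-dimensional projections of the inputs are nearly Gaussian; see \cite{NilesWeed} for estimates of this type. For a matrix $O$ with at most $4K+1$ orthonormal columns, let $\mathcal W(O)$ be the quadratic Wasserstein distance between the empirical law of $O^T\xi$ and the standard Gaussian law. Fix $\delta_1>0$.

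For a fixed $O$, $\E\mathcal W(O)$ does not depend on $N$ and is at most $\delta_1/4$ for large $n$. Also, $\mathcal W(O)$ is an $n^{-1/2}$-Lipschitz function of the inputs. By Gaussian concentration, it exceeds $\delta_1/2$ with probability at most $\exp(-n\delta_1^2/32)$. The input matrix has norm at most $3\sqrt n$ with probability at least $1-\exp(-n/2)$, and then $\mathcal W$ is $3$-Lipschitz in $O$ for the Frobenius norm. There is a net of mesh $\delta_1/6$ with at most $\exp(C_{\delta_1}N)$ elements. Hence, for large $\alpha_c$, with probability at least $1-\exp(-N)$,
\begin{equation}\label{eq:W2}
\mathcal W(O)\le\delta_1\qquad\text{for all }O .
\end{equation}

Assume (\ref{eq:W2}), and write $\bar e=\bar e_t$. If $\sigma\le\delta_1\bar e$, the empirical law of $z=(O^T\xi,\nu/\bar e)$ is within $2\delta_1$ of the law of $(O^T\xi,0)$ for Gaussian $\xi$. Call a family of functions $\Phi(z)$ \emph{regular} if it is equicontinuous on compact sets and is bounded by a common multiple of $1+|z|^2$. Convergence in the quadratic Wasserstein distance implies weak convergence and uniform integrability of $|z|^2$. So, for a regular family, the difference between the empirical and Gaussian means tends to zero with $\delta_1$, uniformly in $\Phi$ and $O$.

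At $t=0$, the functions $(f_B+\nu)x^T\xi$ with $|x|=1$ form a regular family. Thus (\ref{eq:u}) holds for small $\delta_1$. We now prove $e_t\le\bar e_t$ by induction; it is clear for $t=0$. Suppose $e\le\bar e$. The means that occur in $\Delta_1$, in $x^T\hat Hx$ and in $\Delta_3$ are, up to sign, $\bar e$ times the means of
\[
\clip_R\Big(\frac r{\bar e}+\frac\nu{\bar e}\Big)\,\chi(|P_X\xi|/R)\,\varphi(\xi).
\]
Here there are three cases:
\begin{itemize}
\item $X=U$ and $\varphi\in\mathcal T_U$ with $\|\varphi\|\le1$;
\item $X=U$ and $\varphi=g(u^T\xi)\{(x^T\xi)^2-1\}$ with a unit vector $x\perp U$;
\item $X=W$ and $\varphi\in\mathcal F_W$ with $\|\varphi\|\le1$.
\end{itemize}
Each of these functions depends on at most $4K+1$ directions of $\xi$. In the first case, write $\varphi=\sum_jh_j\,x_j^T\xi$ with $(h_j)$ orthonormal in $\mathcal G$ and $\sum_j|x_j|^2\le1$. Apply (\ref{eq:growth}) to $r/\bar e$, to the $h_j$, and to $\varphi\in\mathcal F_W$. This gives equicontinuity on compact sets, and the two truncations give the bound $C_R(1+|z|^2)$. The functions thus lie in one regular family, which depends on $R$ but not on $N$, $t$, the teacher or the student.

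For any $\delta>0$, we can therefore make their empirical and Gaussian means differ by at most $\delta$. The bias of the Gaussian means is bounded by (\ref{eq:bias}) with $\sigma=0$, since $\tau\ge Re$. Using (\ref{eq:weyl}), all three errors $\Delta_1,\Delta_2,\Delta_3$ are at most $C(R^{-1/2}+\delta)\bar e$. Lemma~\ref{le:round} gives
\[
e_+^2\le C(R^{-1/2}+\delta+1/n)\,\bar e^2 .
\]
Choose $R$ and $\delta$, then $\delta_1$, and then $\alpha_c$, so that the right side is at most $\bar e^2/4$. This completes the induction.
\end{proof}

\section{Saddle}

We now ask when step 3 is really needed. Call a round \emph{plain} if it omits that step, so that $V=\{0\}$ and $\Delta_2=\|H\|$. Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of
\[
S=\sum_ka_k(u^TB_k)B_kB_k^T .
\]
Under (\ref{eq:u}) they are positive. There are at most $K$ of them, and they do not change during learning.

\begin{lemma}\label{le:window}
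Under (\ref{eq:u}), every admissible student satisfies
\[
\|H\|\le C\sum_j\min\{\lambda_j,\;e^2/\lambda_j\}.
\]
\end{lemma}

\begin{proof}
For unit vectors $x\perp U$ and $y$, the odd function $F(w)=(u^Tw)(x^Tw)(y^Tw)$ vanishes at every $J_i$. So (\ref{eq:test}) gives $|x^TSy|\le Ce$, that is, $\|P_U^\perp S\|\le Ce$. Orthonormal eigenvectors $y_j$ of $S$ therefore satisfy $|P_U^\perp y_j|\le\min\{1,Ce/\lambda_j\}$. By (\ref{eq:H}) and (\ref{eq:u}),
\[
\|H\|\le C\,\mathrm{tr}(P_U^\perp S)=C\sum_j\lambda_j|P_U^\perp y_j|^2,
\]
and the claim follows.
\end{proof}

Thus $\|H\|$ is much smaller than $e$ unless $e$ is comparable to some $\lambda_j$. By Lemma~\ref{le:round}, plain rounds with accurate averages can stall only in these windows, whatever the arrangement of the student units. For two unit teacher vectors at a small angle $\kappa$, the eigenvalues are of order $1$ and $\kappa^2$. The lower window is at $\epsilon_g\asymp\kappa^4$, which is the order of the error at the saddle studied in \cite{IPO}.

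We can therefore pay the factor $\ln N$ of a light round only when it is needed. Let $\sigma=0$ and $b=b_0$. At time $t$, run a plain round from $f$ to obtain $f^+$. On a new block, measure the mean squared errors $\hat e^2$ of $f$ and $\hat e_+^2$ of $f^+$. Accept $f^+$ if
\begin{equation}\label{eq:accept}
\hat e_+^2\le(\hat e^2+8^{-t})/32 .
\end{equation}
Otherwise, discard it and run a light round from $f$.

\begin{theorem}\label{th:light}
Assume (A1)--(A3) and $\sigma=0$. There are $R,\Lambda,\ell_0,C$, depending only on $K,L,\gamma,g$, with the following property. For every $N\ge2$, every $\epsilon\in(0,1/2)$ and every admissible initial student, this rule reaches $\E\epsilon_g\le\epsilon$ with an expected number of examples at most
\[
CN\{\ln N+\ln(1/\epsilon)\}.
\]
Each example is used once. The memory and the number of operations per example are $O(N)$ plus a polynomial in $\ln(N/\epsilon)$.
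\end{theorem}

\begin{proof}
First assume (\ref{eq:u}), and put $q_t^2=e_t^2+8^{-t}$. Call the measurement at time $t$ accurate if $\hat e^2$ and $\hat e_+^2$ are both within a factor $2$ of their means. By (\ref{eq:scale}), this fails with probability at most $C/b$, conditionally on $f$ and $f^+$.

An accurate measurement followed by acceptance implies $e_{t+1}^2\le q_t^2/8$. By (\ref{eq:round}), (\ref{eq:Y1}), (\ref{eq:Y3}) and $\|H\|\le Ce_t$, a plain round has $\E e_+^2\le Cq_t^2$ for large $\Lambda$. So acceptance after an inaccurate measurement contributes at most $Cq_t^2/b$ to $\E e_{t+1}^2$. By Lemma~\ref{le:mean}, rejection contributes at most $(1/16+C/b)q_t^2$. Adding $8^{-t-1}\le q_t^2/8$, we obtain, for large $\Lambda$,
\begin{equation}\label{eq:super}
\E[q_{t+1}^2\mid\text{past}]\le q_t^2/2 .
\end{equation}
Hence $t_*=\lceil\log_2(C/\epsilon)\rceil$ steps give $\E\epsilon_g\le\epsilon/2$.

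It remains to count the light rounds. Call $t$ critical if $q_t\in[\lambda_j/\Gamma,\Gamma\lambda_j]$ for some $j$, where $\Gamma$ is a large constant. Consider the first visit to one such interval. By (\ref{eq:super}) and Markov's inequality, the probability of being in it $m$ steps later is at most $\Gamma^42^{-m}$. The expected number of critical times is therefore at most $2K\Gamma^4$.

At a noncritical time, Lemma~\ref{le:window} and $e_t\le q_t$ give $\|H\|\le Cq_t/\Gamma$. By (\ref{eq:scale}), (\ref{eq:Y1}) and Markov's inequality in (\ref{eq:Y3}), the following hold except with probability $C/N$:
\[
Re_t/2\le\tau\le2Re_t,\qquad Y_1^2+Y_3^2\le C_R\tau^2N/b .
\]
Lemma~\ref{le:round} then gives
\[
e_+^2\le C(\Gamma^{-1}+R^{-1}+C_R/\Lambda)\,q_t^2\le q_t^2/128
\]
for large $\Gamma$, $R$ and $\Lambda$. In that case an accurate measurement satisfies (\ref{eq:accept}). The expected number of light rounds is thus at most $C+Ct_*/N$. The expected number of examples is at most
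\[
CN\{t_*+(1+t_*/N)\ln N\}\le CN(t_*+\ln N).
\]

Finally, compute $u$ from $C\{N+\ln(1/\epsilon)\}$ examples. By (\ref{eq:conc}), condition (\ref{eq:u}) then fails with probability at most $c\epsilon\exp(-N)$. On that event the error is at most $C$, and at most $CNt_*\ln N$ examples are used. Both contributions fit within the stated bounds.
\end{proof}

\section{Conclusion}

We have shown that positive correlation among the teacher units does not limit the speed of learning, for sigmoidal committee machines of fixed width with bounded weights and Gaussian inputs. The natural gradient, supplemented by splitting directions and a low-dimensional search, gives an error bound $C\{\exp(-c\alpha)+\sigma^2/\alpha\}$ that holds up to and including the singular teachers. Without noise, it gives perfect generalization from a number of reusable examples proportional to $N$.

Two restrictions remain. First, we have not controlled the dependence of the constants on $K$, and the search is practical only for small widths. Second, (A3) excludes teachers whose units cancel one another, although it can be replaced by knowledge of any unit vector that satisfies (\ref{eq:u}). Some condition of this kind is to be expected. An odd number $K$ of equal-weight units at the vertices of a regular polygon centered at the origin is orthogonal to all polynomials of degree less than $K$, and such teachers underlie the $N^{\Omega(K)}$ lower bounds for correlational statistical queries \cite{DKKZ}.

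\end{document}
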